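\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{Global convergence and critical population size\\ of genetic algorithms with rank selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank selection is a standard way of choosing parents in Genetic Algorithms (GA). It has no inverse temperature that can be made large, and it has remained outside the convergence theory based on the Laplace principle. We consider the real-coded GA with linear rank selection, blending crossover in every reproduction, Gaussian mutation of strength $\sigma$ and no elitism, on a convex domain of diameter $D$ in $\R^d$. We prove that for every continuous objective with a unique, interior, non-degenerate minimizer, and for small $\sigma$, a population of size of order $(D/\sigma)\sqrt{\log(D/\sigma)}$ concentrates in the long run within distance $O(d\sigma)$ of that minimizer. This holds for every crossover weight and every initial population. The population size is sharp up to a factor independent of the dimension: below it, there are objectives on which the algorithm settles at a wrong minimizer, even when started at the right one. The kinetic limit behaves differently. Its global convergence is governed by the ratio of crossover to mutation, with the sharp threshold $\sqrt{2\log 2}$. Beyond this threshold the finite algorithm converges although its kinetic approximation can be trapped forever.
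\end{abstract}

\tableofcontents

\section{Introduction}

Metaheuristics are the usual choice for optimization problems in which the objective can be evaluated but little else is known about it. Genetic algorithms \cite{holland} are among the oldest of these methods. They improve a population of candidate solutions by selecting parents, crossing them and mutating the offspring. In practice the parents are often selected through their rank in the population \cite{baker,goldbergdeb}. This avoids the tuning of a fitness scale and makes the algorithm invariant under increasing transformations of the objective.

Statistical physics has supplied a general strategy for the analysis of such particle methods: one lets the number $N$ of particles tend to infinity and studies the resulting kinetic or mean-field equation. The strategy was developed for Consensus-Based Optimization (CBO) \cite{pinnau,carrillo,fkr}, and Borghi and Pareschi \cite{bp} brought it to genetic algorithms. They derived a kinetic model for both fitness-based and rank-based selection. For Boltzmann selection with a large inverse temperature, they proved by the Laplace principle that the mean of the kinetic solution visits any given neighborhood of the global minimizer. They left open the convergence of the rank-based dynamics, and the extension of the convergence analysis to the particle system itself. Since then, Borghi \cite{borghi} has proved propagation of chaos on finite time intervals for fitness-based selection, and has again listed the rank-based case as open. Steady states of the CBO-type limit of \cite{bp} were identified in \cite{fhkm}. The framework of \cite{malo} gives finite-population guarantees for sufficiently regular operators, conditionally on a drift inequality that has to be verified for each algorithm.

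For finite search spaces there is an older Markov chain theory. The canonical GA does not converge without elitism \cite{rudolph}. Cerf \cite{cerf98} obtained convergence above a critical population size when the mutations vanish and the selection pressure diverges. The result closest to ours is \cite[Theorem 3.6]{cerf17}, also due to Cerf, for rank selection on $\{0,1\}^\ell$. It states that the invariant measure concentrates on populations containing an optimum if $N\geq C\ell\log\ell$, the mutation probability $p_M$ is of order $1/\ell$, and
\[
\pi:=s\,(1-p_C)(1-p_M)^\ell>1 ,
\]
where $s$ is the selection pressure and $p_C$ is the crossover probability. The condition says that a rare good individual has on average more than one faithful copy. The hitting time bounds of the level-based method \cite{cdel} require, in a similar way, that a small good subpopulation multiplies.

The algorithm of \cite{bp} with rank selection has none of these features. The best individual is selected at most twice as often as an average one. Crossover acts in every reproduction, so that the analogue of $\pi$ is zero. A rare individual near the global minimizer almost always mates with the bulk of the population, and its offspring is pulled out of the good region.

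In this work we prove that the algorithm nevertheless converges globally, and we determine how many individuals it needs. The results are summarized in Table \ref{tab}. Theorem \ref{t:main} gives convergence of the particle system for every crossover weight $\gamma$, with no condition on the number, width or separating barriers of the local minima. For an accuracy $\eps$ it requires a population almost linear in $dD/\eps$. Theorem \ref{t:small} shows that its condition on $N$ is optimal up to a constant factor, logarithm included. Theorem \ref{t:kin} gives the sharp condition for global convergence of the rank-based kinetic model. For fixed $\gamma>0$ and small $\sigma$ that condition fails, so Theorem \ref{t:main} cannot be deduced from the kinetic model by propagation of chaos. As in \cite{cerf17}, the guarantee applies after a time exponential in $N$, and we show that this dependence cannot be avoided.

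The proof rests on an algebraic property of linear ranking. If a fraction $u$ of the population lies in a sublevel set of the objective, both parents lie in it with probability close to
\begin{equation}\label{eq:identity}
g(u):=(2u-u^2)^2=h(u)+u^2(1-u)^2,\qquad h(u):=3u^2-2u^3 .
\end{equation}
The polynomial $g$ is the amplification function of Valiant \cite{valiant}, and $h$ is the update rule of the 3-majority dynamics \cite{becchetti}, which treats two opinions symmetrically. Thus, however destructive the crossover, the neighborhood of the global minimizer competes against the rest of the search space as in a majority vote biased in its favor. Conquering the population and losing it may both be exponentially unlikely, but losing it is exponentially less likely. The idea of comparing a discovery time with a persistence time through a one-dimensional chain is taken from \cite{cerf17}, and goes back to Freidlin--Wentzell theory \cite{fw}.

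Section \ref{sec:model} describes the algorithm and its kinetic model. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:small} the lower bound on the population size. The kinetic model is studied in Section \ref{sec:kin}. Section \ref{sec:concl} collects some open questions.

\begin{table}[tb]
\caption{Large-time behavior under rank selection, for small $\sigma$ and $\gamma\in[0,1/2]$}
\label{tab}
\begin{center}\small
\begin{tabular}{l|l|l}
\hline\hline
{\bf Dynamics}&{\bf Regime}&{\bf Where the population settles}\\
\hline\hline
$N$ particles&$N/\sqrt{\log N}\gg D/\sigma$&Global minimizer, every objective and start\\
&$N/\sqrt{\log N}\ll D/\sigma$&Wrong minimizer, some objective, every start\\
\hline
Kinetic model&$\gamma D/\sigma<\sqrt{2\log2}$&Global minimizer, every objective and start\\
&$\gamma D/\sigma>\sqrt{2\log2}$&Wrong minimizer, some objective and start\\
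\hline
\end{tabular}
\end{center}
\end{table}

\section{A probabilistic description of rank-based genetic algorithms}
\label{sec:model}

We wish to minimize a continuous function $\E$ over a compact convex set $\Omega\subset\R^d$ of diameter $D$. We denote by $\Pi$ the Euclidean projection onto $\Omega$ and by $B_\rho(x)$ the closed ball, with $B_\rho=B_\rho(0)$.

\subsection{Binary interactions and rank selection}

Two parents $x,x_*\in\Omega$ generate the offspring
\begin{equation}\label{eq:coll}
x'=\Pi\big((1-\gamma)x+\gamma x_*+\sigma\xi\big),\qquad \xi\sim\mathcal N(0,I_d),
\end{equation}
where $\gamma\in[0,1]$ and $\sigma>0$. This is the rule of \cite{bp} with the uniform blending used in the experiments there. The only addition is the projection, which keeps the search in a bounded domain. We write $Q(\nu)$ for the law of $x'$ when the parents are independent with law $\nu$.

For a probability measure $f$ on $\Omega$, let $Sf$ be the law of the better of two independent samples from $f$, with ties decided by a fair coin. Its density with respect to $f$ at $x$ is $2f(\E>\E(x))+f(\E=\E(x))$. Set
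\[
S_Nf:=\frac{N}{N+1}\,Sf+\frac1{N+1}\,f,\qquad S_\infty:=S .
\]
If $f$ is the empirical measure of $N$ points with distinct objective values, $S_Nf$ gives probability $2j/(N(N+1))$ to the $j$-th worst point. This is the Rank Selection of \cite{bp}. From the definition,
\begin{equation}\label{eq:sel1}
f(B)^2\leq S_Nf(B)\leq 2f(B)\qquad\text{for every Borel set }B .
\end{equation}
If $A=\{\E\leq e\}$ and $v=f(A^c)$, then
\begin{equation}\label{eq:sel2}
S_Nf(A^c)\leq v^2+\frac1N,\qquad S_Nf\leq\Big(2v+\frac1N\Big)f\ \text{ on }A^c,\qquad Sf\geq 2vf\ \text{ on }A .
\end{equation}

\subsection{Particle system and kinetic approximation}

Fix $\tau\in(0,1]$. Let $X_1^{(k)},\dots,X_N^{(k)}$ be the individuals of generation $k$, $f_k^N$ their empirical measure, and $\F_k$ the history up to that generation. Given $\F_k$, the new individuals are independent, with
\begin{equation}\label{eq:GA}
\textup{Law}\big(X_i^{(k+1)}\,\big|\,\F_k\big)=(1-\tau)\,\delta_{X_i^{(k)}}+\tau\,Q(S_Nf_k^N).
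\end{equation}
In particular, the best individual is replaced as often as any other. The kinetic approximation, which we refer to as the case $N=\infty$, is the deterministic recursion
\begin{equation}\label{eq:kin}
f^\infty_{k+1}=(1-\tau)f^\infty_k+\tau\,Q(Sf^\infty_k).
\end{equation}
In the proofs we write $f_k$ for $f_k^N$.

We use the inequalities of Hoeffding, Azuma and McDiarmid in their standard forms. We also use Gaussian concentration: if $F$ is $1$-Lipschitz and $\theta,t\geq0$, then $\operatorname{Var}F(\xi)\leq1$ and
\begin{equation}\label{eq:gauss}
\EE e^{\theta F(\xi)}\leq e^{\theta\,\EE F(\xi)+\theta^2/2},\qquad \PP\big(F(\xi)>\EE F(\xi)+t\big)\leq e^{-t^2/2}.
\end{equation}
We refer to \cite{blm} for these results.

\section{Convergence analysis}
\label{sec:conv}

This section concerns the particle system \eqref{eq:GA} with parameters that are constant in time. We give the hypothesis on $\E$, the main theorem and the plan of its proof. The estimates follow in the subsections.

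\begin{assumption}\label{asm}
There are $x^\star\in\Omega$, $r>0$ and $\kappa\geq1$ with $B_r(x^\star)\subset\Omega$ such that, possibly after composing $\E$ with a continuous strictly increasing function:
\begin{enumerate}[i)]
\item (non-degeneracy) $\E(x^\star)=0$, $\nabla\E(x^\star)=0$, and $\E$ is $C^2$ with $I_d\leq\nabla^2\E\leq\kappa I_d$ on $B_r(x^\star)$;
\item (global minimality) $\E\geq r^2/2$ on $\Omega\setminus B_r(x^\star)$.
\end{enumerate}
\end{assumption}

The composition does not affect the algorithm, and we always assume that it has been performed. By compactness, the assumption holds with some $r$ and $\kappa$ whenever $\E$ has a unique global minimizer, which is interior and near which $\E$ is $C^2$ with positive definite Hessian. This covers the three benchmarks of \cite{bp}, namely the Rastrigin and Styblinski--Tang functions and, after squaring, the Ackley function.

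\begin{theorem}\label{t:main}
Let $\tau\in(0,1]$, $\kappa\geq1$ and $\delta\in(0,1)$. There are constants $C_0=C_0(\tau)$ and $C=C(\tau,\kappa,\delta)$ with the following property. Let $\E$ satisfy Assumption \ref{asm}, let $\gamma\in[0,1]$ and $N\geq3$, and suppose that
\begin{equation}\label{eq:cond}
\sigma\leq\frac{r}{Cd},\qquad N\geq C_0\,\frac D\sigma\sqrt{\log N}.
\end{equation}
Then for every initial population and every $k\geq e^{CN}$, with probability at least $1-e^{-N/C}$, the ball $B_{Cd\sigma}(x^\star)$ contains at least $(1-\delta)N$ individuals of generation $k$, including the best one.
\end{theorem}

The proof has four steps. In Section \ref{sec:local} we show that a population lying almost entirely in the well of $x^\star$ moves downhill, whatever the position of the remaining individuals. In Section \ref{sec:maj} we use \eqref{eq:identity} to compare two rare events. The fraction inside the well rises from $\delta$ to $0.4$ with probability at least $p$, while the fraction outside rises from $\delta$ to $0.45$ with probability at most of order $e^{-c_*N}p$. The number $p$ is the same in both bounds and never has to be computed. The value $0.4$ is enough because it exceeds the unstable fixed point $(3-\sqrt5)/2$ of $g$. In Section \ref{sec:pers} we exclude that the population leaves the well by an accumulation of small mutations. Finally, in Section \ref{sec:proof} we show that an initial fraction $\delta$ can be brought into the well with probability at least $e^{-c_*N/2}$. This is where the condition on $N$ is used.

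\begin{remark}$\,$
\begin{itemize}
\item To reach an accuracy $\eps\leq r$ one takes $\sigma=\eps/(Cd)$. A population of size of order $(dD/\eps)\sqrt{\log(dD/\eps)}$ is then sufficient.
\item Run the algorithm in stages, stage $j$ having $\sigma=1/j$, $N=j^2$ and $\lceil e^{j^3}\rceil$ generations. By the Borel--Cantelli lemma, the best individual at the end of stage $j$ converges almost surely to $x^\star$. This schedule requires no knowledge of $\E$.
\item The proof uses the selection rule only through the lower bound in \eqref{eq:sel1} and the first bound in \eqref{eq:sel2}. Tournament selection of any size $t\geq2$ satisfies the former with exponent $t$, and satisfies the latter as it stands. The theorem therefore holds for it too, with constants depending on $t$.
\end{itemize}
\end{remark}

In all proofs we measure lengths in units of $\sigma$. Thus $\sigma=1$, the objective is replaced by $\sigma^{-2}\E(\sigma\,\cdot)$, and $r,D$ stand for $r/\sigma,D/\sigma$. In this section we also take $x^\star=0$. Constants depend only on $\tau,\kappa,\delta$, and $N$ is assumed larger than such a constant, which \eqref{eq:cond} ensures when $C$ is large.

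\subsection{Estimates near the minimizer}
\label{sec:local}

The boundedness of $\Omega$ is not used in this subsection. Set
\[
V:=\sqrt{2\E},\qquad A_\rho:=\{V\leq\rho\}.
\]
On $B_r$, Assumption \ref{asm} gives $V(x)\leq|\nabla\E(x)|\leq\kappa|x|\leq\kappa V(x)$. Hence $V$ is $\kappa$-Lipschitz on $B_r$. For $\rho<r$ the set $A_\rho$ is convex, and $B_{\rho/\kappa}\subset A_\rho\subset B_\rho$.

\begin{lemma}\label{l:mut}
For $\omega\in(0,1/50)$ there are $K,L\geq1$, depending only on $\omega$ and $\kappa$, such that the following holds. Let $Kd\leq\rho\leq r/2$, $y:=(\E-\rho^2/2)/\rho$ and $x':=\Pi(x+\xi)$.
\begin{enumerate}[a)]
\item If $x\in A_\rho$, there is a centered Gaussian variable $G$ of variance at most $\kappa^2$ with $\PP(y(x')>y(x)+G+\omega)\leq\omega$. Moreover, $\PP(x'\notin A_{\rho+L})\leq2\omega$.
\item For every $x\in\Omega$ and $t\in[-\rho/8,0]$, we have $\PP(|y(x')-t|\leq1/4)\leq1/2$.
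\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\{|\xi|^2\leq2\omega\rho/\kappa\}$. For $K$ large, Markov's inequality gives $\PP(F^c)\leq\omega$, and $|\xi|\leq\rho/(4\kappa)$ on $F$. If $|x|\leq3\rho/2$, then on $F$ we have $x'=x+\xi\in B_r$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
0\leq y(x')-y(x)-G\leq\omega,\qquad G:=\nabla\E(x)\cdot\xi/\rho .
\end{equation}
This proves the first claim in a). For the second, note that $y\geq V-\rho$ everywhere and $y(x)\leq0$. It suffices to choose $L$ with $\PP(G>L-\omega)\leq\omega$.

For b), suppose that $F$ occurs and $|y(x')-t|\leq1/4$. Since $V^2=\rho^2+2\rho y$, we get $3\rho/4\leq V(x')\leq5\rho/4$. Thus $x'$ is interior to $\Omega$, so $x'=x+\xi$, and consequently $|x|\leq3\rho/2$ and $V(x)\geq\rho/2$. If $x$ violates one of these two conditions, the probability in b) is at most $\omega$. Otherwise \eqref{eq:taylor} applies and $G$ has standard deviation at least $1/2$. The probability is then at most $\omega+(1/2+\omega)\,2/\sqrt{2\pi}\leq1/2$.
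\end{proof}

The next lemma is stated for a slightly more general selection rule, which will be needed in Section \ref{sec:kin}. We allow $S_Nf_k$ in \eqref{eq:GA} and \eqref{eq:kin} to be replaced by any $\F_k$-measurable law $\nu_k$ such that
\begin{equation}\label{eq:pert}
\nu_k(\E>e)\leq f_k(\E>e)^2+\eta\qquad\text{for all }e .
\end{equation}
By \eqref{eq:sel2}, rank selection satisfies this when $N\geq1/\eta$.

\begin{lemma}\label{l:descent}
There is $\delta_0=\delta_0(\tau,\kappa)\in(0,1/128]$ such that, for each $\delta\in(0,\delta_0]$, there are positive constants $K,L_0,\eta,c_1$ and an integer $T_0\geq1$ with the following property. Assume \eqref{eq:pert}, $Kd\leq\rho\leq r/3$ and $f_0(A_\rho^c)\leq\delta$. Then, with probability at least $1-e^{-c_1N}$,
\[
f_k(A_{\rho+L_0}^c)\leq7\delta\quad\text{for all }k\leq T_0,\qquad\text{and}\qquad f_{T_0}(A_{\rho-1}^c)\leq\delta/2 .
\]
For $N=\infty$ the conclusion holds deterministically.
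\end{lemma}

\begin{proof}
Set $b=\tau/32$, $\theta=b/\kappa^2$, $a=b\theta/8$ and $\delta_0=a/14$. Choose $L_0$ with $e^{-\theta L_0/2}\leq\delta$, and put $\rho'=\rho+L_0$. For $K\geq2L_0$ we have $\rho'\leq r/2$. Let $y$ be the function of Lemma \ref{l:mut} at the level $\rho'$, and define
\[
\psi:=\min\{1,e^{\theta y}\},\qquad M(f):=\int\psi\,df .
\]
We have $y\leq-L_0/2$ on $A_\rho$ and $y\geq-L_0-1$ outside $A_{\rho-1}$. Therefore
\begin{equation}\label{eq:Mbounds}
M(f_0)\leq2\delta,\qquad f(A_{\rho'}^c)\leq M(f),\qquad f(A_{\rho-1}^c)\leq e^{\theta(L_0+1)}M(f).
\end{equation}
In this proof, $o(1)$ denotes an error that can be made arbitrarily small, uniformly in all other data, by taking $\eta$ small and $K$ large.

\emph{Crossover and mutation.} The function $\psi$ is convex on $A_{\rho'}$. If both parents $x,x_*$ lie in this set, Lemma \ref{l:mut} a) gives
\[
\EE\psi(x')\leq e^{\theta^2\kappa^2/2}\big((1-\gamma)\psi(x)+\gamma\psi(x_*)\big)+o(1).
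\]
By \eqref{eq:pert} and \eqref{eq:Mbounds}, some parent lies outside $A_{\rho'}$ with probability at most $2M(f_k)^2+2\eta$, and in that case we use $\psi\leq1$. Since $\psi$ is a non-decreasing function of $\E$, \eqref{eq:pert} also gives $M(\nu_k)\leq M(Sf_k)+\eta$. The conditional mean $\bar f_{k+1}:=(1-\tau)f_k+\tau Q(\nu_k)$ of $f_{k+1}$ thus satisfies
\begin{equation}\label{eq:A}
M(\bar f_{k+1})\leq(1-\tau)M(f_k)+\tau\Big(e^{b\theta/2}M(Sf_k)+2M(f_k)^2\Big)+o(1).
\end{equation}

\emph{Selection.} For every $f$,
\[
M(Sf)=\iint\min\{\psi(x),\psi(z)\}\,df(x)df(z)=M(f)-\frac12\iint|\psi(x)-\psi(z)|\,df(x)df(z).
\]
Take $f=\bar f_k$ with $k\geq1$, assume $M(f)\leq1/4$, and let $I(x)=\int|\psi(x)-\psi(z)|\,df(z)$. If $y(x)>-1/4$, then $\psi(x)\geq1/2$ and $I(x)\geq\psi(x)-1/4\geq\psi(x)/2$. If $-\rho'/8\leq y(x)\leq-1/4$, then Lemma \ref{l:mut} b) shows that the points $z$ with $|y(z)-y(x)|>1/4$ have $f$-mass at least $\tau/2$. For these points $|\psi(z)-\psi(x)|\geq(1-e^{-\theta/4})\psi(x)\geq\theta\psi(x)/8$. In both cases $I(x)\geq2b\theta\psi(x)$. If $y(x)<-\rho'/8$, then $\psi(x)=o(1)$. Hence
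\begin{equation}\label{eq:B}
M(S\bar f_k)\leq(1-b\theta)M(\bar f_k)+o(1).
\end{equation}

\emph{Iteration.} Moving one individual changes $M(f_k)$ and $M(Sf_k)$ by at most $2/N$. Their means given $\F_{k-1}$ are within $1/N$ of $M(\bar f_k)$ and $M(S\bar f_k)$, respectively. By McDiarmid's inequality, outside an event of probability $4T_0e^{-\eta^2N/8}$, both are within $\eta$ of these values for all $1\leq k\leq T_0$. For $N=\infty$ we simply have $f_k=\bar f_k$.

Now \eqref{eq:A} and $M(Sf_0)\leq M(f_0)$ give $M(f_1)\leq3M(f_0)+o(1)\leq7\delta\leq a/2$. Since $e^{b\theta/2}(1-b\theta)\leq1-2a$, estimates \eqref{eq:A} and \eqref{eq:B} give
\[
M(f_{k+1})\leq(1-\tau a)M(f_k)+o(1)\qquad\text{if }1\leq k<T_0\text{ and }M(f_k)\leq7\delta .
\]
We choose $T_0$ large and then the error small. It follows that $M(f_k)\leq7\delta$ for all $k\leq T_0$ and $M(f_{T_0})\leq\frac\delta2e^{-\theta(L_0+1)}$. We conclude by \eqref{eq:Mbounds}.
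\end{proof}

\subsection{Comparison with the majority dynamics}
\label{sec:maj}

Fix $\delta\leq\delta_0$. Let $L$ be given by Lemma \ref{l:mut} with $\omega=\delta^2/8$. Set $\rho_0=Kd$, where $K\geq2\kappa$ is large enough for Lemmas \ref{l:mut} and \ref{l:descent}. An integer constant $T>T_0$ will be fixed in Lemma \ref{l:amp}. For $\rho\geq\rho_0$ with $\rho+TL\leq r/3$, we follow the fractions
\begin{equation}\label{eq:uv}
u_k:=f_k(A_{\rho+kL}),\qquad v_k:=1-u_k,\qquad 0\leq k\leq T .
\end{equation}
By \eqref{eq:sel2}, both parents lie in the convex set $A_{\rho+kL}$ with probability at least $g(u_k)-2/N$. Lemma \ref{l:mut} a) then shows that each offspring $x'$ of generation $k$ satisfies
\begin{equation}\label{eq:child}
\PP\big(x'\in A_{\rho+(k+1)L}\,\big|\,\F_k\big)\geq g(u_k)-\delta^2/2 .
\end{equation}
Let $C_1:=-\log(\tau h(\delta))$.

\begin{lemma}\label{l:amp}
There are constants $T>T_0$ and $c_2>0$ such that:
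\begin{enumerate}[a)]
\item if $u_0\geq0.4$, then $\PP(v_T\leq\delta)\geq1-e^{-c_2N}$;
\item $\PP(\delta<v_k<0.45\text{ for all }T_0\leq k\leq T)\leq e^{-(C_1+1)N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\geq0.4$ we have $g(u)-u=u(1-u)(3u-1-u^2)\geq(1-u)/64$. By \eqref{eq:child},
\[
\EE[v_{k+1}\,|\,\F_k]\leq(1-\tau/64)v_k+\tau\delta^2/2\qquad\text{if }v_k\leq0.6 .
\]
The difference $\zeta_k=v_{k+1}-\EE[v_{k+1}\,|\,\F_k]$ is an average of $N$ conditionally independent centered indicators. By Hoeffding's inequality, $\zeta_k\leq\tau\delta^2/2$ for all $k<T$, except with probability $Te^{-\tau^2\delta^4N/2}$. In that case, if $v_0\leq0.6$, the bound $v_k\leq0.6$ propagates and $v_T\leq(1-\tau/64)^T+64\delta^2\leq\delta$ for $T$ large. This proves a).

On the event in b), the conditional drift of $v_k$ is at most $-\tau\delta/128$ during $n=T-T_0$ steps. For $n$ large, the sum of the corresponding $\zeta_k$ is then at least $n\tau\delta/128-1\geq n\tau\delta/256$. By the Azuma--Hoeffding inequality this has probability at most $\exp(-2Nn(\tau\delta/256)^2)$. It remains to take $T$ large.
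\end{proof}

The following estimate is the core of the proof. It is important that its exponent $c_*$ does not depend on $\delta$.

\begin{proposition}\label{p:compare}
Let $c_*=\tau^2/2000$. There are $p\geq e^{-C_1N}$ and $t_*\leq T$, depending only on $N,\tau,\delta,T$, such that:
\begin{enumerate}[a)]
\item if $u_0\geq\delta$, then $\PP(u_{t_*}\geq0.4)\geq p$;
\item if $v_0\leq\delta$, then $\PP(\max_{k\leq T}v_k\geq0.45)\leq T^2e^{-c_*N}p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define a Markov chain $Y$ on $\{0,1/N,\dots,1\}$ as follows. Given $Y_k=z$, the variable $NY_{k+1}$ is a sum of $N$ independent Bernoulli variables. Of these, $Nz$ have parameter $1-\tau+\tau h(z)$ and the others have parameter $\tau h(z)$. Since $h(1-z)=1-h(z)$, the chain $1-Y$ has the same transitions as $Y$.

Let $z\in[\delta,1-\delta]$ be a state. If $u_k\geq z$, then by \eqref{eq:identity} and the monotonicity of $g$, the probability in \eqref{eq:child} is at least $h(z)+\delta^2(1-\delta)^2-\delta^2/2\geq h(z)$. The new individuals are independent given $\F_k$, so we obtain the first of the following statements. The second is the first one applied to $1-z$.
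\begin{equation}\label{eq:dom}
\begin{split}
&\text{If $u_k\geq z$, then $u_{k+1}$ stochastically dominates one step of $Y$ from $z$.}\\
&\text{If $v_k\leq z$, then $v_{k+1}$ is stochastically dominated by one step of $Y$ from $z$.}
\end{split}
\end{equation}

Next we claim that
\begin{equation}\label{eq:ratio}
\PP(Y_1\geq0.45\,|\,Y_0=z)\leq e^{-c_*N}\,\PP(Y_1\geq0.4\,|\,Y_0=z)\qquad\text{for all }z<0.45 .
\end{equation}
The mean of $Y_1$ is $\mu=(1-\tau)z+\tau h(z)\leq0.45-\tau/50$, because $h(0.45)<0.43$. Convolutions of log-concave sequences are log-concave \cite{kg}. Hence the tail $F(j)=\PP(NY_1\geq j)$, which is the convolution of Bernoulli laws with the indicator of a half-line, is log-concave on $\mathbb Z$. Put
\[
j_1=\lceil0.4N\rceil,\qquad m=\lceil0.45N\rceil-j_1,\qquad j_0=\min\{j_1,\lfloor N\mu-\sqrt N\rfloor\}.
\]
Chebyshev's inequality gives $F(j_0)\geq1/2$. Whichever term attains the minimum, $j_0+m\geq N\mu+\tau N/50$ for $N$ large. Log-concavity and Hoeffding's inequality yield
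\[
F(j_1+m)\leq\frac{F(j_0+m)}{F(j_0)}\,F(j_1)\leq2e^{-\tau^2N/1250}F(j_1),
\]
which proves \eqref{eq:ratio}.

Start $Y$ from $\delta_N=\lceil\delta N\rceil/N$, and let $\varsigma$ be its first exit time from $[\delta_N,0.45)$. Define
\[
p:=\max_{1\leq t\leq T}\PP(\varsigma\geq t,\ Y_t\geq0.4),
\]
and let $t_*$ attain the maximum. Then $p\geq\PP(Y_1=1)\geq e^{-C_1N}$. If $u_0\geq\delta$, then $u_0\geq\delta_N$, and by \eqref{eq:dom} we can couple the processes so that $u_t\geq Y_t$ for $t\leq\min\{\varsigma,T\}$. This proves a).

On the event in b), there is $j<T$ such that $v_j\leq\delta_N$, after which $v$ stays above $\delta_N$ until it reaches $0.45$, at the latest at time $T$. Fix $j$ and condition on $\F_j$, with $v_j\leq\delta_N$. By \eqref{eq:dom} we can couple so that $v_{j+t}\leq Y_t$ for $t\leq\min\{\varsigma,T-j\}$. The behavior of $v$ just described forces $\varsigma\leq T$ and $Y_\varsigma\geq0.45$. By the Markov property and \eqref{eq:ratio}, this has probability
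\[
\sum_{t=1}^T\PP(\varsigma\geq t,\ Y_t\geq0.45)\leq e^{-c_*N}\sum_{t=1}^T\PP(\varsigma\geq t,\ Y_t\geq0.4)\leq Te^{-c_*N}p .
\]
Summing over $j$ proves b).
\end{proof}

\subsection{Persistence of the mass around the minimizer}
\label{sec:pers}

The sets in \eqref{eq:uv} grow at every step, so Proposition \ref{p:compare} alone cannot be iterated for long. We compensate for the growth with Lemma \ref{l:descent}. Define the level of the population by
\[
\ell_k:=\min\{\rho\geq\rho_0:\ f_k(A_\rho)\geq1-\delta\},
\]
and set
\[
H:=2TL\Big(1+\frac{C_1+2}{c_1}\Big),\qquad\rho_1:=\rho_0+H+TL .
\]

\begin{proposition}\label{p:persist}
Assume $\rho_1\leq r/3$ and $\ell_0\leq\rho_0+2TL$. Then for every $n\geq0$,
\[
\PP\big(f_n(A_{\rho_1})\leq0.55\big)\leq3nT^2e^{-c_*N}p .
\]
\end{proposition}

\begin{proof}
We divide time into blocks. For a block starting at time $k$ with $\ell_k\leq\rho_0+H$, define $v_t$ as in \eqref{eq:uv}, with $\rho=\ell_k$ and time counted from $k$. The block ends at the first $t\in[T_0,T]$ with $v_t\leq\delta$, and the next block starts there. The block \emph{fails} if there is no such $t$, or if $v$ reaches $0.45$ earlier. By Lemma \ref{l:amp} b), Proposition \ref{p:compare} b) and $p\geq e^{-C_1N}$, the conditional probability of failure is at most $2T^2e^{-c_*N}p$.

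Let $R_j$ be the value of $\ell-\rho_0$ at the start of block $j=0,1,\dots$. We stop the construction when a block fails or when $R_j>H$. Let $G_j$ be the event that all blocks $i<j$ have $R_i\leq H$ and do not fail. On $G_{j+1}$ we always have $R_{j+1}\leq R_j+TL$. If the conclusion of Lemma \ref{l:descent} also holds in block $j$, that block ends after $T_0$ steps and $R_{j+1}\leq(R_j-1)_+$. With $\lambda=c_1N/(2TL)$ we obtain
\[
\EE[e^{\lambda R_{j+1}};G_{j+1}]\leq\big(e^{-\lambda}+e^{-c_1N/2}\big)\EE[e^{\lambda R_j};G_j]+1\leq\tfrac12\EE[e^{\lambda R_j};G_j]+1 .
\]
Thus $\EE[e^{\lambda R_j};G_j]\leq3e^{2\lambda TL}$ for all $j$. By the choice of $H$,
\[
\PP(G_j,\ R_j>H)\leq3e^{-(C_1+2)N}\leq e^{-N}p .
\]
It follows that $\PP(G_n^c)\leq3nT^2e^{-c_*N}p$. On $G_n$, with $n\geq1$, the time $n$ belongs to one of the first $n$ blocks, and so $f_n(A_{\rho_1})>0.55$. The case $n=0$ is immediate.
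\end{proof}

\subsection{Crossing the barriers and proof of Theorem \ref{t:main}}
\label{sec:proof}

Even the worst individual is chosen as both parents of a given offspring with probability at least $N^{-4}$, and then crossover has no effect. A single lineage can therefore travel through any region. Steps of length $\sqrt{\log N}$ balance the cost of this selection against the cost of the mutations.

\begin{lemma}\label{l:transport}
There is $C_\tau\geq1$, depending only on $\tau$, such that the following holds for every objective and all $N\geq3$, $1\leq m\leq N$. Let $z\in\Omega$ be within distance $R$ of some individual. After $\lceil R/\sqrt{\log N}\rceil+\lceil\log_2m\rceil$ generations, the ball $B_{2d}(z)$ contains at least $m$ individuals with probability at least
\[
\exp\Big(-C_\tau\Big(R\sqrt{\log N}+m\log\frac{eN}m\Big)\Big).
\]
\end{lemma}

\begin{proof}
We first show that for $x\in\Omega$ and $s\geq1$,
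\begin{equation}\label{eq:step}
\PP\big(|\Pi(x+\xi)-z|\leq\max\{|x-z|-s,\,2d\}\big)\geq\tfrac16e^{-9s^2/2}.
\end{equation}
Let $\xi_1$ be the component of $\xi$ in the direction of $z-x$ (any direction if $x=z$), and let $\xi_\perp$ be the orthogonal part. Put $t=\min\{|x-z|,s+2\}$. The event $\{t-1\leq\xi_1\leq t,\ |\xi_\perp|^2\leq2d\}$ has probability at least $e^{-(s+2)^2/2}/(2\sqrt{2\pi})$. On it, with $w=\max\{|x-z|-s-1,\,d\}$, we have $|x+\xi-z|\leq\sqrt{w^2+2d}\leq w+1$. The projection does not increase the distance to $z$, and \eqref{eq:step} follows.

Take $s=\sqrt{\log N}$. At each step we require that $X_1$ is replaced, that both its parents are located at the individual closest to $z$, and that the event in \eqref{eq:step} occurs. By \eqref{eq:sel1}, this has probability at least $\frac\tau6N^{-17/2}$. After $\lceil R/s\rceil$ such steps, the ball $B_{2d}(z)$ contains an individual.

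Let $I=\lceil\log_2m\rceil$ and $m_i=\lceil m2^{-i}\rceil$, so that $m_I=1$ and $m_{i+1}\geq m_i/2$. By convexity and \eqref{eq:step} with $s=1$, an offspring of two parents in the ball lies in the ball with probability at least $e^{-9/2}/6$. If the ball contains at least $m_{i+1}$ individuals, then by \eqref{eq:sel1} it contains $X_1,\dots,X_{m_i}$ in the next generation with probability at least
\[
\Big(\frac\tau6e^{-9/2}\Big(\frac{m_i}{2N}\Big)^4\Big)^{m_i}.
\]
For $i<I$ we have $m2^{-i}\leq m_i\leq2m2^{-i}$, so $\sum_{i<I}m_i\log(eN/m_i)$ is at most a universal multiple of $m\log(eN/m)$. We conclude by multiplying all these probabilities and using $\log N\leq m\log(eN/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Set $C_0=4C_\tau/c_*$. We may decrease $\delta$, so we assume $\delta\leq\delta_0$ and $2C_\tau\delta\log(e/(2\delta))\leq c_*/4$. Take $C$ so large that $\rho_1+TL\leq Cd/3$. By \eqref{eq:cond}, all levels used below are then at most $r/3$.

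Start from an arbitrary population, and apply Lemma \ref{l:transport} with $z=x^\star$, $R=D$ and $m=\lceil\delta N\rceil\leq2\delta N$. By \eqref{eq:cond} and the choice of $\delta$, with probability at least $e^{-c_*N/2}$ a fraction $\delta$ of the population arrives in $B_{2d}\subset A_{\rho_0}$. We then apply Proposition \ref{p:compare} a), followed by Lemma \ref{l:amp} a). The three stages last at most $N$ generations in total. Hence, from any population, the condition
\begin{equation}\label{eq:good}
\ell\leq\rho_0+2TL
\end{equation}
is met within $N$ generations with probability at least $P:=\frac12e^{-c_*N/2}p$.

Let $n=N\lceil N/P\rceil\leq4N^2e^{c_*N/2}/p$, and let $k\geq n+T$. Except with probability $(1-P)^{N/P}\leq e^{-N}$, condition \eqref{eq:good} holds at some time in $[k-T-n,\,k-T]$. We apply Proposition \ref{p:persist} from the first such time, and find
\[
\PP\big(f_{k-T}(A_{\rho_1})\leq0.55\big)\leq e^{-N}+3nT^2e^{-c_*N}p\leq e^{-N}+12N^2T^2e^{-c_*N/2}.
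\]
A last application of Lemma \ref{l:amp} a) shows that, for $C$ large, $f_k(A_{\rho_1+TL})\geq1-\delta$ with probability at least $1-e^{-N/C}$. The set $A_{\rho_1+TL}$ is contained in $B_{Cd}$. Being a sublevel set, it then contains the best individual. Finally, $p\geq e^{-C_1N}$ gives $n+T\leq e^{CN}$ for $C$ large.
\end{proof}

\section{The critical population size}
\label{sec:small}

We now show that the second condition in \eqref{eq:cond} cannot be weakened, except for the value of $C_0$.

\begin{theorem}\label{t:small}
For every $\tau\in(0,1]$ there are $c_0>0$ and $N_0$ with the following property. In every dimension there is a smooth objective on $\Omega=B_1$ which satisfies Assumption \ref{asm} with $\kappa=1$, $r=c_0$ and $|x^\star|\geq1/2$, and for which the population concentrates at the origin. More precisely, for each $\eps>0$ there is $c=c(\tau,\eps)>0$ such that, if $\gamma\in[0,1]$ and
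\[
\sigma\leq\frac cd,\qquad N_0\leq N\leq\frac{c_0}\sigma\sqrt{\log N},
\]
then for all sufficiently large $k$, uniformly in the initial population,
\[
\PP\Big(\max_i|X_i^{(k)}|>\eps\Big)\leq e^{-c/\sigma}.
\]
\end{theorem}

The objective is a paraboloid with a narrow and deep well near the boundary. By Lemma \ref{l:transport}, the whole population leaves the narrow well at a cost that does not depend on its depth. The main task is to show that climbing the paraboloid costs a multiple of $\sqrt{\log N}$ per unit length, whatever the strategy.

\begin{remark}
For fixed $N\geq N_0$ the hypotheses hold for all small $\sigma$. Suppose that the mutation strength is decreased to zero in sufficiently long stages, at constant population size. On this objective, the population at the end of the stages then converges in probability to a point which is not the global minimizer, even if all individuals start at $x^\star$. In this respect, slow cooling of the mutations does not act like simulated annealing.
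\end{remark}

\subsection{Exponential moments on a paraboloid}

Here $\Omega=\R^d$, $\sigma=1$ and $\E(x)=|x|^2/2$, so that $A_\rho=B_\rho$. Lemma \ref{l:descent} applies with $\kappa=1$ and arbitrarily large $r$. We use it with $\delta=\delta_0$ and set $\rho_0=Kd$, where $K\geq1$.

\begin{proposition}\label{p:moment}
Let $\theta=\frac12\sqrt{\log N}$, $T_N=\lceil\log^3N\rceil$, $U(x)=\max\{|x|,\rho_0\}$ and $W_k=\max_i\exp(\theta U(X_i^{(k)}))$. If $N\geq N_0(\tau)$, then for every $\gamma$, every initial population and every $k$,
\[
\EE W_k\leq e^{\log^4N}\big(2^{-k/T_N}W_0+e^{\theta\rho_0}\big).
\]
\end{proposition}

\begin{proof}
Write $W_0=e^{\theta R}$, and set $R_t=\max\{R-t/T_0,\rho_0\}+\log^2N$. We first prove that the event
\[
G=\big\{f_t(B_{R_t}^c)\leq N^{-1/5}\ \text{ for all }t<T_N\big\}
\]
has probability at least $1-e^{-\sqrt N}$. By Lemma \ref{l:descent}, except with probability $T_Ne^{-c_1N}$, at each time $jT_0<T_N$ at most a fraction $\delta$ lies outside the ball of radius $\max\{R-j,\rho_0\}$.

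To improve this fraction, let $\rho\geq\rho_0$ and $s=1+\sqrt{2\log N}$. For $|x|\leq\rho$ we have $\EE|x+\xi|\leq\sqrt{\rho^2+d}\leq\rho+1$, so \eqref{eq:gauss} gives $\PP(|x+\xi|>\rho+s)\leq1/N$. If $v=f_t(B_\rho^c)\leq1/4$, then by \eqref{eq:sel2} an offspring falls outside $B_{\rho+s}$ with probability at most $2v^2+3/N$. By Hoeffding's inequality, except with probability $e^{-2\sqrt N}$,
\begin{equation}\label{eq:clean}
f_{t+1}(B_{\rho+s}^c)\leq(1-\tau/2)v+2N^{-1/4}.
\end{equation}
Let $J=\lceil\tau^{-1}\log N\rceil$. Given $t<T_N$, iterate \eqref{eq:clean} from $t_0=T_0\lfloor(t-J)_+/T_0\rfloor$ to $t$, starting with the radius $\max\{R-t_0/T_0,\rho_0\}$. Either $t_0=0$ and the initial fraction is zero, or $t-t_0\geq J$. In both cases the final fraction is at most $N^{-1/2}+4N^{-1/4}/\tau\leq N^{-1/5}$. The final radius is at most $R_t$, since $t-t_0\leq J+T_0$ and $(J+T_0)(s+1)\leq\log^2N$. A union bound proves the claim on $G$.

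The function $U$ is convex and $1$-Lipschitz. From $\EE|x+\xi|\leq U(x)+1$ and $\operatorname{Var}|x+\xi|\leq1$ we get $\EE U(x+\xi)\leq U(x)+2$. By \eqref{eq:gauss} and the convexity of $e^{\theta U}$, the moment $Z_t=\int e^{\theta U}df_t$ satisfies
\begin{equation}\label{eq:Z}
\EE[Z_{t+1}\,|\,\F_t]\leq(1-\tau)Z_t+\tau\Lambda\int e^{\theta U}dS_Nf_t,\qquad\Lambda:=e^{2\theta+\theta^2/2}=N^{1/8+o(1)} .
\end{equation}
If $f_t(B_{R_t}^c)\leq N^{-1/5}$, then $S_Nf_t\leq3N^{-1/5}f_t$ outside $B_{R_t}$ by \eqref{eq:sel2}. The right-hand side of \eqref{eq:Z} is then at most $(1-\tau/2)Z_t+\Lambda e^{\theta R_t}$. We iterate this bound, using $e^{-\theta/T_0}\leq1-\tau/2$ and $W_t\leq NZ_t$, and obtain
\[
\EE[W_{T_N};G]\leq3NT_N\Lambda e^{\theta\log^2N}\Big((1-\tau/2)^{T_N}W_0+e^{\theta\rho_0}\Big)\leq\tfrac14W_0+e^{\log^3N+\theta\rho_0}.
\]
The last inequality holds because the prefactor is $\exp(O(\log^{5/2}N))$.

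Selection does not increase the mean of a non-decreasing function of $|x|$. Hence \eqref{eq:Z}, written with $2\theta$ in place of $\theta$, gives the crude bound
\begin{equation}\label{eq:crude}
\EE W_t^2\leq N^{t+1}W_0^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\EE[W_{T_N};G^c]\leq N^{(T_N+1)/2}e^{-\sqrt N/2}W_0\leq W_0/4$. Thus $\EE W_{T_N}\leq W_0/2+e^{\log^3N+\theta\rho_0}$. We iterate by the Markov property and use \eqref{eq:crude} for the last incomplete block.
\end{proof}

\subsection{Proof of Theorem \ref{t:small}}

Let $w=1/(80C_\tau)$ and $c_0=w/2$, and choose $x^\star$ with $|x^\star|=1-w$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $B_{w/2}(x^\star)$ and to $0$ outside $B_w(x^\star)$. Set
\begin{equation}\label{eq:example}
\E(x)=(1-\chi(x))\Big(1+\frac{|x|^2}2\Big)+\chi(x)\frac{|x-x^\star|^2}2 .
\end{equation}
Assumption \ref{asm} holds with $r=c_0$ and $\kappa=1$. On $B_{1-2w}$, individuals are ranked as on the paraboloid.

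Pass to units of $\sigma$, so that $\Omega=B_R$ with $R=1/\sigma$. Then $N\leq wR\sqrt{\log N}$, and in particular $N\leq R^2$. Since $d\leq cR$, a small $c$ makes $R$ large and makes $d/R$ and $\rho_0/R$ small. We take $N_0$ large enough for Proposition \ref{p:moment} and for $\theta\geq1$.

Every individual is within distance $4wR$ of a point of $B_{(1-4w)R}$. Apply Lemma \ref{l:transport} with $m=N$. From any population, within $R$ generations all individuals are in $B_{(1-3w)R}$ with probability at least
\[
\exp\big(-5C_\tau wR\sqrt{\log N}\big)=e^{-\theta R/8}.
\]
Let $n=\lceil R^3e^{\theta R/8}\rceil$ and $k\geq2n$. Except with probability $e^{-R}$, the population is contained in $B_{(1-3w)R}$ at some time in $[k-2n,k-n]$. From the first such time, couple it with the algorithm on the paraboloid, started from the same population. The two coincide as long as the latter stays in $B_{(1-2w)R}$. By Proposition \ref{p:moment}, Markov's inequality and a union bound, the latter leaves this ball within $2n$ generations with probability at most
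\[
e^{\log^4N}\big(2T_Ne^{-\theta wR}+2ne^{\theta\rho_0-\theta R/2}\big)\leq e^{-\theta wR/2}.
\]
At time $k$ it has run for at least $n$ generations. It therefore has an individual outside $B_{\eps R}$ with probability at most
\[
e^{\log^4N}\big(2^{-n/T_N}e^{\theta R}+e^{\theta\rho_0}\big)e^{-\theta\eps R}\leq e^{-\theta\eps R/2}.
\]
For $c$ small, the three error probabilities add up to at most $e^{-cR}$.\qed

\section{Relations to the kinetic model}
\label{sec:kin}

The proof of Theorem \ref{t:main} relies on fluctuations which are absent from the kinetic model \eqref{eq:kin}. We now determine when that model converges without them. By the symmetry between the parents, we assume $\gamma\leq1/2$.

\begin{theorem}\label{t:kin}
Let $\E$ satisfy Assumption \ref{asm}, and let $\eps>0$.
\begin{enumerate}[a)]
\item Let $0<\beta<\sqrt{2\log2}$. There is $\sigma_0>0$ such that, if $\sigma\leq\sigma_0$ and $\gamma D\leq\beta\sigma$, then every solution of \eqref{eq:kin} satisfies
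\[
\liminf_{k\to\infty}f^\infty_k(B_\eps(x^\star))\geq1-\eps .
\]
\item Let $\beta>\sqrt{2\log2}$. Let $x^\circ$ be an interior local minimizer, near which $\E$ is $C^2$ with positive definite Hessian. Let $\Delta>0$ be such that $\E>\E(x^\circ)$ on $\Omega\cap B_\Delta(x^\circ)\setminus\{x^\circ\}$. There is $\sigma_0>0$ such that, if $\sigma\leq\sigma_0$ and $\gamma\Delta\geq\beta\sigma$, then the solution with the fully supported datum $f^\infty_0=\textup{Law}(\Pi(x^\circ+\sigma\xi))$ satisfies
\[
f^\infty_k(B_\eps(x^\circ))\geq1-\eps\qquad\text{for all }k\geq0 .
\]
For $N$ large, the particle system started from independent samples of $f_0^\infty$ satisfies the same bound for all $k\leq e^{cN}$, with probability at least $1-e^{-cN}$. Here $c>0$ does not depend on $N$.
\end{enumerate}
\end{theorem}

A rare good individual has its weight doubled by selection. To stay in place against a displacement $\beta\sigma$ caused by crossover, its offspring pay a Gaussian factor $e^{-\beta^2/2}$. The threshold is the value at which $2e^{-\beta^2/2}=1$.

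\begin{remark}$\,$
\begin{itemize}
\item For every $\Delta<D$, a construction like \eqref{eq:example} gives an objective with a non-global minimizer $x^\circ$ as in b). The constant $\sqrt{2\log2}$ in a) is therefore optimal.
\item The quasi-invariant scaling of \cite{bp}, in which $\gamma$ is of order $\sigma^2$, falls under a). There is no need here to exempt one of the parents from selection.
\item For fixed $\gamma>0$, part b) applies to every non-degenerate local minimizer. If $x^\circ\neq x^\star$ and $\sigma$ is small, Theorems \ref{t:main} and \ref{t:kin} give, in the $1$-Wasserstein distance,
\[
\liminf_{N\to\infty}\liminf_{k\to\infty}\EE\,\mathcal W_1(f_k^N,f_k^\infty)\geq\tfrac12|x^\star-x^\circ| .
\]
The agreement of the large-time states of the two dynamics, conjectured in \cite{bp} from experiments, thus fails for general initial data. Part b) also shows that the waiting time in Theorem \ref{t:main} must be exponential in $N$.
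\end{itemize}
\end{remark}

\subsection{Global convergence under weak crossover}

\begin{proof}[Proof of Theorem \ref{t:kin} a)]
We use units of $\sigma$ and take $x^\star=0$. All levels below are independent of $\sigma$, so they are smaller than $r/3$ when $\sigma$ is small. An offspring with first parent $x$ has the form $x'=\Pi(x+b+\xi)$, where $b=\gamma(x_*-x)$ satisfies $|b|\leq\beta$. Let $\Gamma(x)=e^{-\alpha|x|^2/2}$ with $\alpha>0$. Since $\Pi$ does not increase the norm,
\[
\frac{\EE\Gamma(x')}{\Gamma(x)}\geq(1+\alpha)^{-d/2}\exp\Big(\frac{\alpha|x|^2}2-\frac{\alpha|x+b|^2}{2(1+\alpha)}\Big)\geq(1+\alpha)^{-d/2}e^{-\beta^2/2}=:\lambda .
\]
Fix $\alpha$ so small that $\lambda>1/2$, and fix $\lambda'\in(1/2,\lambda)$. The middle expression is at least $1$ for $|x|\geq R$, with $R$ independent of $b$. Put
\[
\zeta=(\lambda-\lambda')e^{-\alpha R^2/2},\qquad\phi=(\Gamma-\zeta)_+ .
\]
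For $|x|\leq R$ we have $\EE\phi(x')\geq\lambda\Gamma(x)-\zeta\geq\lambda'\phi(x)$. For $|x|\geq R$, Jensen's inequality gives $\EE\phi(x')\geq\phi(x)\geq\lambda'\phi(x)$.

Choose $\delta\leq\min\{\delta_0,\eps/7\}$ with $2(1-\delta)\lambda'>1$. Choose $\rho$ so that $A_\rho$ contains the support of $\phi$, and large enough for Lemma \ref{l:descent} and for Lemma \ref{l:mut} with $\omega=\delta/8$. As long as $f_k(A_\rho)<\delta$, the last bound in \eqref{eq:sel2} gives
\[
\int\phi\,df_{k+1}\geq\big(1-\tau+2\tau(1-\delta)\lambda'\big)\int\phi\,df_k .
\]
The factor exceeds $1$, while $0<\int\phi\,df_k\leq1$ for $k\geq1$. Hence $f_k(A_\rho)\geq\delta$ at some time.

If the first parent lies in $A_\rho$, the blended point lies in $A_{\rho+\kappa\beta}$. By Lemma \ref{l:mut} a), a mass $u\in[\delta,1-\delta]$ in $A_\rho$ therefore produces, in one step, a mass of at least
\[
(1-\tau)u+\tau(2u-u^2-\delta/4)\geq u+\tau\delta/4
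\]
in $A_{\rho+\kappa\beta+L}$. Repeating this at most $\lceil4/(\tau\delta)\rceil$ times, we reach $f_k(A_{\rho'}^c)\leq\delta$ for a level $\rho'$ independent of $\sigma$. By repeated application of Lemma \ref{l:descent}, $f_k(A_{\rho'+L_0}^c)\leq7\delta\leq\eps$ at all later times. In the original units, $A_{\rho'+L_0}\subset B_\eps(x^\star)$ for small $\sigma$.
\end{proof}

\subsection{Trapping under strong crossover}

\begin{proof}[Proof of Theorem \ref{t:kin} b)]
Take $x^\circ=0$. After an increasing affine change of $\E$, there are $r\leq\Delta$ and $\kappa$ such that Assumption \ref{asm} i) holds at $0$ and $\E\geq r^2/2$ on $\Omega\cap B_\Delta\setminus B_r$. Let $\tilde\E$ equal $\E$ on $B_r$ and $\max\{\E,r^2/2\}$ elsewhere. Then $\tilde\E=\E$ on $B_\Delta$, and $\tilde\E$ satisfies Assumption \ref{asm} with minimizer $0$. The sets $A_\rho$ and Lemma \ref{l:descent} now refer to $\tilde\E$. We pass to units of $\sigma$, so that $\gamma\Delta\geq\beta$, and $r,\Delta\to\infty$ as $\sigma\to0$.

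We choose the constants in the following order. Fix $\lambda_1\in(2e^{-\beta^2/2},1)$. Take $J_*$ large, and then $\delta\leq\min\{\delta_0,\eps/7,e^{-\beta^2}/8\}$ small, so that
\begin{equation}\label{eq:J}
1+\big(2e^{\beta^2/2}+\lambda_1J_*\big)\big(1+2\sqrt{7\delta J_*}\big)\leq J_*-1 .
\end{equation}
For $\rho_0\geq Kd$ and $\rho=\rho_0+L_0$, set
\[
\Psi(x)=e^{\beta(|x|-\rho)_+},\qquad\Lambda=e^{\beta^2/2+\beta d/(2\rho)},\qquad\lambda=2e^{-\beta^2(1-\rho/\Delta)} .
\]
Take $\rho_0$ large, and then $\sigma$ small, so that $\rho\leq r/3$, $\sigma\rho\leq\eps$ and
\[
\Lambda\leq2e^{\beta^2/2},\qquad\Lambda\lambda\leq\lambda_1,\qquad f_0^\infty(A_{\rho_0}^c)\leq\frac\delta2,\qquad J_*e^{-\beta(\Delta-\rho)}\leq\frac\eta4 .
\]
Below, $N$ is large or infinite, and $J_k=\int\Psi\,df_k$.

Since $\EE|x+\xi|\leq\max\{|x|,\rho\}+d/(2\rho)$, inequality \eqref{eq:gauss} gives $\EE\Psi(\Pi(x+\xi))\leq1+\Lambda\Psi(x)$. In particular $\int\Psi\,df_0^\infty\leq J_*-1$. As $\log\Psi$ is convex, we also get, with $\nu=S_Nf_k$,
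\[
\int\Psi\,dQ(\nu)\leq1+\Lambda\int\Psi^{1-\gamma}d\nu\int\Psi^\gamma d\nu .
\]
Suppose that $J_k\leq J_*$ and $f_k(A_\rho^c)\leq7\delta$. Points of $B_\Delta\setminus B_\rho$ are worse than all points of $A_\rho$, so there $\nu\leq(14\delta+1/N)f_k\leq\lambda f_k$ by \eqref{eq:sel2}. Outside $B_\Delta$ we have $\nu\leq2f_k$ and $2\Psi^{-\gamma}\leq\lambda$. Hence $\int\Psi^{1-\gamma}d\nu\leq1+\lambda J_*$. Since $\gamma\leq1/2$, the Cauchy--Schwarz inequality gives
\[
\int\Psi^\gamma d\nu\leq1+2\int_{B_\rho^c}\Psi^{1/2}df_k\leq1+2\sqrt{7\delta J_*}.
\]
By \eqref{eq:J}, we have shown that
\begin{equation}\label{eq:inv}
J_k\leq J_*\ \text{ and }\ f_k(A_\rho^c)\leq7\delta\quad\Longrightarrow\quad\EE[J_{k+1}\,|\,\F_k]\leq J_*-\tau .
\end{equation}

On the other hand, $J_k\leq J_*$ implies $f_k(B_\Delta^c)\leq\eta/4$ by Markov's inequality. Two samples in $B_\Delta$ are compared in the same way by $\E$ and $\tilde\E$. Thus $\nu$ satisfies \eqref{eq:pert} for $\tilde\E$, because $2f_k(B_\Delta^c)+1/N\leq\eta$.

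Consider the auxiliary dynamics which switches to the objective $\tilde\E$ at the first time when $J_k>J_*$. It satisfies \eqref{eq:pert} at all times. For $N=\infty$, repeated application of Lemma \ref{l:descent} at the level $\rho_0$ gives $f_k(A_\rho^c)\leq7\delta\leq\eps$ for all $k$. By \eqref{eq:inv} the switch never occurs, which proves the kinetic statement.

For finite $N$, the same induction requires three kinds of events: the initial bounds $J_0\leq J_*$ and $f_0(A_{\rho_0}^c)\leq\delta$, the conclusion of Lemma \ref{l:descent} in each block, and $J_{k+1}\leq\EE[J_{k+1}\,|\,\F_k]+\tau$ at each step. The function $\Psi$ is bounded on $\Omega$. By Hoeffding's inequality and Lemma \ref{l:descent}, each of these events fails with conditional probability at most $e^{-3cN}$, for some $c>0$ independent of $N$. A union bound over $e^{cN}$ generations completes the proof.
\end{proof}

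\section{Conclusions}
\label{sec:concl}

We have shown that the genetic algorithm with rank selection and blending crossover is a globally convergent method at the level of the particle system, with bounded selection pressure and without elitism. The population size needed for this guarantee is of order $(D/\sigma)\sqrt{\log(D/\sigma)}$, with constants independent of the dimension, the objective and the crossover weight. The kinetic model converges for all objectives and initial data only when crossover is weak compared with mutation. Otherwise convergence is due to rare fluctuations of the finite population, which rank selection biases towards the global minimizer.

Several questions remain. Our constants are far from optimal, and the exact constant in the critical population size is not known. The inequality $g\geq h$ fails for milder forms of linear ranking, and we do not know the least selection pressure for which Theorem \ref{t:main} holds. Finally, we have used that blending crossover preserves convex sets. Crossover operators acting differently on different coordinates do not have this property, and their analysis near the minimizer would require a new argument.

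\end{document}
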